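# Sharp long-context limits on generalization and memorization by task recognition heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task recognition head averages embeddings of neighboring states into a $D$-dimensional task vector and decodes that vector to predict the next state. Gibson, Cui and Reddy found numerically that this circuit generalizes over $C$-state Markov chains when $D\gtrsim C^2$, and that a smaller task vector memorizes a number of chains roughly exponential in $D$. We determine how far both laws can be improved for uniform Dirichlet chains, with $C$ and $D$ fixed and the context length $N\to\infty$. Let $d=C(C-1)$ and $D<d$, and suppose the embeddings are bounded and the decoder has Lipschitz constant at most $G\to\infty$. Optimal generalization then has a threshold at $G^*=N^{\max(1,\,d/D-1)}$. Below it, the best loss is a staircase in $\log G/\log N$, and we locate every step. In the same regime we find the order of the largest number of chains that can be memorized with vanishing excess loss. It is $\min(G,\sqrt N)^D$ when $G\ll N$, and far above the memorization threshold, fitting the training chains gives no asymptotic advantage. Even with unrestricted weights, no GELU or ReLU decoder of fixed size generalizes optimally when $D<d$. A piecewise linear decoder needs $\Theta(N^{d-D})$ linear regions to reach a small fixed excess loss.

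## I. Introduction

A network that learns in context must bring evidence from the context to the position where it predicts. It can retrieve that evidence on demand, as an induction head does [2, 3]. It can also summarize the whole context in a task vector [4]. Gibson, Cui and Reddy [1] identified an explicit circuit of the second kind in transformers trained on Markov chains. This *task recognition head* embeds each pair of neighboring states, averages the embeddings, and passes the average to a multi-layer perceptron (MLP).

Their experiments suggest two capacity laws. The head generalizes to new chains once the task vector has about as many coordinates as the transition matrix. With fewer coordinates it can still memorize training chains, up to a diversity $K_2^*$ that grows about exponentially with the dimension and depends strongly on the depth of the decoder.

Are these limits of the circuit, or only of the solutions found by training? Counting dimensions does not settle the question, because pair counts are integers and one real number can store all of them. Counting bits does not settle it either. A rounded empirical transition matrix achieves any fixed accuracy with a number of bits independent of the context length. We show that the limits are set by the way averaging maps the lattice of counts into the task vector.

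## II. Background

We use the data model of [1, 5]. The columns of a $C\times C$ transition matrix $T$ are independent and uniform on the simplex, with $C\ge2$. Here $T_{\tau\mu}$ is the probability of $\mu\to\tau$, and $p$ is the stationary distribution. Given a stationary sequence $s_0,\dots,s_N$, a task recognition head predicts $s_{N+1}$ by

$$
\varphi=\frac1N\sum_{i=1}^N\lambda(s_{i-1},s_i)\in\mathbb R^D,\qquad \hat\pi=\psi(s_N,\varphi).\tag{1}
$$

The encoder $\lambda$ is an arbitrary table, so our results cover encoders of every depth. We say that the head has *gain at most $G$* if

$$
\|\lambda(\mu,\tau)\|\le1,\qquad \|\psi(\mu,\varphi)-\psi(\mu,\varphi')\|\le G\|\varphi-\varphi'\|
$$

for all arguments, where $\|\cdot\|$ is the maximum norm. Informally, the decoder reads about $\log_2G$ bits from each coordinate.

The generalization loss $\mathcal L_{\rm gen}$ is the expected cross-entropy on a fresh chain. The training loss $\mathcal L_{\rm train}$ is its average over a set $\mathcal S$ of $K$ independently drawn chains. As $N,K\to\infty$, the loss of the generalizing Bayes predictor (2-Gen) and the training loss of the memorizing one (2-Mem) both tend to

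$$
\mathcal L_\infty=-\mathbb E\sum_{\mu,\tau}p_\mu T_{\tau\mu}\log T_{\tau\mu}.
$$

We study the best excess losses

$$
\mathcal E_{\rm gen}=\inf\mathcal L_{\rm gen}-\mathcal L_\infty,\qquad \mathcal E_{\rm train}=\inf\mathcal L_{\rm train}-\mathcal L_\infty,
$$

where the infima run over heads of dimension $D$ and gain at most $G$. Both encoder and decoder may depend on $N$, and in the second infimum also on $\mathcal S$. Throughout, $C$ and $D$ are fixed, $d=C(C-1)$, and $a\ll b$ means $a/b\to0$ as $N\to\infty$.

Equation (1) is a Deep Sets model [6]. On a finite alphabet such pooling can be injective with one coordinate [6, 7]. The dimension lower bounds for pooling in [8–10] concern inputs that vary continuously. Dong et al. [11] give a different limitation of task vectors, a rank-one constraint derived for linear attention.

The closest mathematical work concerns linear measurements of integer vectors. Gamarnik, Kızıldağ and Zadik [12] study the noise that exact recovery can tolerate, whereas prediction only needs approximate frequencies. Gribelyuk et al. [13] transfer lower bounds from real to integer sketches at the price of a factor of four in dimension. Like them, we find short lattice vectors by pigeonhole. Here the matrices are real, and we obtain the exact effective dimension at each resolution.

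Our constructions use ideas from real interference alignment [14] and hybrid digital–analog coding [15]. Our converse for memorization uses soft covering [16].

## III. Summary of contributions

We prove three main results in this long-context setting.

First, we find the limit of $\mathcal E_{\rm gen}$. At gains $1\ll G\ll N$, a task vector is worth exactly $D$ linear statistics of the pair frequencies. This proves the $C^2$ law of [1] in that regime, with the exact threshold $C(C-1)$. When the gain passes $N$, the number of statistics jumps to $2D$. Each further statistic costs a factor $N^{1/D}$ in gain.

Second, we find the memorization threshold for $D<d$ and $1\ll G\ll G^*$. It is exponential in $D$, and we give a matching construction and converse. The converse allows the encoder to be tailored to the training set.

Third, we remove all restrictions on the size of the weights. To reach a small fixed excess loss, a piecewise linear decoder needs a factor $N$ more linear regions for each dimension below $d$.

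The Supplementary Information contains the proofs.

## IV. Results

### A. The cost of reading only $r$ statistics

Let $q_{\tau\mu}=T_{\tau\mu}p_\mu$ be the pair frequencies. The $d$ entries with $\mu\ne C$ form a vector $x$ that determines $T$. Given $T$, draw $\sigma\sim p$ and independently $(\mu,\tau)\sim q$. These represent the first, current and next states of a long sequence. Define

$$
\Delta_r=\inf_{A\in\mathbb R^{r\times d}}H(\tau\mid\mu,Ax)-\mathcal L_\infty,\qquad
\Delta_r^+=\inf_{A\in\mathbb R^{r\times d}}H(\tau\mid\sigma,\mu,Ax)-\mathcal L_\infty .
$$

These are the excess losses of a predictor that is told the $r$ most useful linear statistics of $x$. In the second, it is also told the first state.

**Proposition 1.**

(a) Both $\Delta_r$ and $\Delta_r^+$ decrease strictly for $0\le r\le d$ and vanish for $r\ge d$.

(b) If $r<(C-1)^2$, then
$$\Delta_r\ge\Delta_r^+\ge\exp\!\left(-\frac{13d}{(C-1)^2-r}\right).$$

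The constant is crude. Part (b) shows that omitting a fixed fraction of the $C^2$ statistics costs an amount that does not vanish as the vocabulary grows.

### B. The generalization loss is a staircase in the gain

**Theorem 1.**

(a) If $1\ll G\ll N$, then $\mathcal E_{\rm gen}\to\Delta_D$.

(b) If $j\ge D$ is a fixed integer and $N^{j/D}\ll G\ll N^{(j+1)/D}$, then $\mathcal E_{\rm gen}\to\Delta^+_{D+j}$.

(c) Let $D<d$ and
$$G^*=N^{\max(1,\;d/D-1)}.$$
If $G\gg G^*$, then $\mathcal E_{\rm gen}\to0$. If $G\ll G^*$, then $\liminf\mathcal E_{\rm gen}>0$.

To see the doubling at $G\approx N$, take two pair counts $m_1,m_2$ and the coordinate $\varphi_1=(m_1+m_2/(2N))/N$. The integer part of $N\varphi_1$ gives $m_1$, and the fractional part gives $m_2/N$. Reading both takes a decoder with slope of order $N$. More generally, our encoder stores $j$ integer statistics exactly and places $D$ approximate statistics in the gaps between their values.

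The lower bound shows that no encoder does better. Each statistic beyond the first $D$ costs as much as an exact count, even though only its approximate value is useful.

For $C=10$, as in [1], optimal generalization at gains $1\ll G\ll N$ is possible exactly when $D\ge90$. The threshold $G^*$ is $N$ for every $45\le D\le89$. It is $N^2$ for $D=30$ and $N^8$ for $D=10$. By comparison, the reduced induction head in [1] uses $4C$ coordinates.

Theorem 1 also implies that longer contexts can hurt. Fix $D<d$ and a large gain $G$. The best head is nearly optimal at lengths $N\gg1$ for which $G^*\ll G$. At lengths $N\gg G$ its excess loss rises to $\Delta_D>0$, even if it is optimized afresh for that length.

### C. The number of chains that a task vector can recognize

Define

$$
K^*=\max_{j\in\{0,\,D,\,D+1,\,D+2,\dots\}}\ \min\left\{N^{(D+j)/2},\ G^DN^{-j/2}\right\}.\tag{2}
$$

**Theorem 2.** Let $D<d$ and $1\ll G\ll G^*$. In probability over $\mathcal S$:

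(a) If $1\ll K\ll K^*$, then $\mathcal E_{\rm train}\to0$.

(b) If $K\gg K^*$, then $\mathcal E_{\rm train}-\mathcal E_{\rm gen}\to0$. In particular, $\mathcal E_{\rm train}$ stays bounded away from zero.

Well below $K^*$, the head matches 2-Mem asymptotically. Well above it, knowing the training chains gives no asymptotic benefit, and every head of that dimension and gain loses to 2-Gen by a constant. Within the range of the theorem, the first regimes of (2) are:

| Gain | $K^*$ |
|---|---|
| $G\le N^{1/2}$ | $G^D$ |
| $N^{1/2}\le G\le N$ | $N^{D/2}$ |
| $N\le G\le N^{3/2}$ | $(G/\sqrt N)^D$ |

The two terms in (2) have a simple meaning. Sampling noise allows about $\sqrt N$ distinguishable values of each of the $D+j$ statistics. The decoder resolves about $G^D$ cells, and each chain occupies at least $N^{j/2}$ of them because its exact counts fluctuate.

### D. Large weights cannot replace a larger decoder

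We now allow arbitrary real weights in both encoder and decoder, and these may depend on $N$. A decoder has *$R$ linear regions* if $\mathbb R^D$ can be partitioned into $R$ convex sets such that, on each set, the logits for every current state are affine in $\varphi$. It has *line variation at most $V$* if each $\psi_\tau(\mu,\cdot)$ has total variation at most $V$ along every line.

**Theorem 3.** Let $D<d$.

(a) There is $c=c(C)>0$ such that, for large $N$, every head with at most $cN^{d-D}$ linear regions has $\mathcal L_{\rm gen}\ge\mathcal L_\infty+c$. Conversely, for every $\varepsilon>0$ and large $N$, some head with a ReLU decoder and $O_\varepsilon(N^{d-D})$ regions has $\mathcal L_{\rm gen}\le\mathcal L_\infty+\varepsilon$.

(b) Heads with line variation $V\ll N$ satisfy $\liminf\mathcal L_{\rm gen}\ge\mathcal L_\infty+\Delta_D^+$. This includes every GELU or ReLU MLP decoder of fixed size with a softmax output.

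(c) Heads whose decoder is a ReLU MLP with $\ell$ hidden layers of width at most $W$ satisfy $\liminf\mathcal L_{\rm gen}>\mathcal L_\infty$ whenever $(CW+1)^\ell\ll G^*$.

Part (b) applies to the minimal architecture of [1]. With fewer than $C(C-1)$ coordinates, no choice of its weights gives optimal generalization on long contexts, even in exact arithmetic.

## V. Discussion

The two capacity laws observed in [1] are limits of the circuit when the context is long compared with the gain. Both can be exceeded at higher gain, and Theorems 1 and 2 give the price. A gain just above $N$ halves the dimension needed to generalize. Any further saving requires a higher power of $N$.

The impossibility statements also give a positive excess for the autoregressive loss. One applies them at each length between $N/2$ and $N$, and bounds the loss at the other positions below by the entropy rate. Our high-gain constructions use the known value of $N$. We have not determined their cost when the decoder must infer the length.

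The results concern expressivity with pair encoders and uniform pooling. They do not say which solutions training finds, and they leave the transition windows open. Theorem 2 does not restrict the number of decoder parameters, so $K^*$ is a ceiling that a particular MLP may not reach. Being asymptotic, it does not predict the value $K_2^*\approx7000$ estimated in [1].

Finally, [1] detects memorization by the strict inequality $\mathcal L_{\rm train}<\mathcal L^{\text{2-Gen}}$. Theorem 2(b) bounds that threshold from above. Theorem 2(a) matches the Bayes losses only up to $o(1)$, so the order of the threshold under the strict criterion remains open.

# Supplementary Information

## I. Summary of notation

| Symbol | Meaning |
|---|---|
| $M_{\tau\mu}$ | number of transitions $\mu\to\tau$ in $s_0,\dots,s_N$ |
| $m\in\mathbb Z^d$, $x\in\mathbb R^d$ | entries of $M$ and $q$ with $\mu\neq C$ |
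| $\Omega$, $\rho$ | range of $x$ over positive $T$, and its density |
| $\Omega_a$ | compact subset of $\Omega$ on which all $T_{\tau\mu}\ge1/a$ |
| $\mathcal A_a$ | event that $x\in\Omega_a$ and $\lVert m-Nx\rVert\le a\sqrt N$ |
| $\lesssim$ | inequality up to a constant independent of $N$, $G$, $K$ and the head |

States are labeled $1,\dots,C$, and floors act coordinatewise. Implied constants may depend on $C$, $D$ and fixed auxiliary choices such as $a$ and $\varepsilon$.

## II. Statistics of pair counts

### A. The task vector in count coordinates

Corresponding row and column sums of $q$ agree, and its entries sum to one. These relations determine its last column from $x$. Since $T_{\tau\mu}=q_{\tau\mu}/\sum_\nu q_{\nu\mu}$, the map $T\mapsto x$ is a homeomorphism from the positive transition matrices onto the open set $\Omega\subset(0,1)^d$.

Likewise $m,s_0,s_N$ determine $M$, through the balance relation that departures minus arrivals at state $\nu$ equal $\mathbf 1[s_0=\nu]-\mathbf 1[s_N=\nu]$.

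Put $\lambda_0=\lambda(C,C)$ and $\chi(\tau)=\lambda_0-\lambda(C,\tau)$. The vector $\lambda(\mu,\tau)-\lambda_0-\chi(\mu)+\chi(\tau)$ vanishes for $\mu=C$. Let its values for $\mu\ne C$ be the columns of $\Lambda\in\mathbb R^{D\times d}$. Telescoping gives

$$
\varphi=\frac{\Lambda m}{N}+\lambda_0+\frac{\chi(s_0)-\chi(s_N)}{N}.\tag{3}
$$

If $\|\lambda\|\le1$, the entries of $\Lambda$ are at most 4 in absolute value.

### B. The distribution of the counts

The tuple $(x,\sigma,\mu,\tau)$ of Section IV A has density $f=\rho(x)p_\sigma q_{\tau\mu}$. Define

$$
f_N(x,\sigma,\mu,\tau)=N^d\,\mathbb P\big(m=\lfloor Nx\rfloor,\ s_0=\sigma,\ s_N=\mu,\ s_{N+1}=\tau\big).
$$

Let $\kappa_\mu(T)$ be the determinant of $I-T$ with row and column $\mu$ deleted. By the matrix-tree theorem, it is the probability that independent outgoing edges from the other states form a tree directed toward $\mu$. Hence $0\le\kappa_\mu\le1$. The Markov chain tree theorem gives $\kappa_\mu=p_\mu\sum_\nu\kappa_\nu$.

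**Lemma 1.**

(a) $f_N\to f$ in $L^1$ and uniformly on compact subsets of $\Omega$, and
$$\rho(x)=\Big(\sum_\nu\kappa_\nu\Big)\prod_\nu\frac{(C-1)!}{p_\nu^{\,C-1}}.\tag{4}$$

(b) $\sup_N\mathbb P(\mathcal A_a^c)\to0$ as $a\to\infty$. For fixed $a$, we have $\mathbb P(m=v,\mathcal A_a\mid T)\lesssim N^{-d/2}$ uniformly in $v$ and $T$.

Densities of the form (4) are known [18]. We include the derivation because we need the local limit.

*Proof.* (a) Let $M$ have positive integer entries and column sums $n_\nu$, and satisfy the balance relation for endpoints $\sigma,\mu$. Whittle's formula [17] states that the number of sequences from $\sigma$ to $\mu$ with counts $M$ is

$$
\kappa_\mu(\hat T)\,\frac{\prod_\nu n_\nu!}{\prod_{\tau,\nu}M_{\tau\nu}!},\qquad \hat T_{\tau\nu}=M_{\tau\nu}/n_\nu .
$$

For $x$ in a compact subset of $\Omega$, the matrix determined by $\lfloor Nx\rfloor,\sigma,\mu$ is $M=Nq+O(1)$. It is therefore positive for large $N$. Integrating over the Dirichlet columns gives

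$$
f_N=N^d\kappa_\mu(\hat T)\prod_\nu\binom{n_\nu+C-1}{C-1}^{-1}\ \mathbb E_M[p_\sigma T_{\tau\mu}],
$$

where under $\mathbb E_M$ the columns are independent with laws $\mathrm{Dir}(1+M_{\cdot\nu})$. These laws concentrate at $T(x)$, uniformly on the compact set. Thus $f_N$ converges locally uniformly to $p_\sigma q_{\tau\mu}$ times the right side of (4).

Since $m/N\to x$ in probability, testing against continuous functions with compact support in $\Omega$ identifies that right side as $\rho$. Scheffé's lemma gives convergence in $L^1$.

(b) A positive chain mixes geometrically, so $\mathbb E[\|m-Nx\|^2\mid T]\le c(T)N$ with $c(T)<\infty$. Therefore

$$\mathbb P(\mathcal A_a^c)\le\mathbb P(x\notin\Omega_a)+\mathbb E\min\{1,c(T)/a^2\}\to0.$$

For the second claim, generate the chain from an independent list of i.i.d. successors for each state. Fixing $v$ and the endpoints fixes $M$. The first $n_\nu$ entries of list $\nu$ must then have counts $M_{\cdot\nu}$. On $\mathcal A_a$ we have $n_\nu\ge N/(2a)$ for large $N$. By Stirling's formula, each of these $C$ independent multinomial events has probability $O(N^{-(C-1)/2})$. ∎

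### C. Smoothing, extension and weak limits

Let $\mathcal L^\varepsilon$ be the loss with $-\log\psi_\tau$ replaced by $-\log(\varepsilon+\psi_\tau)$, for $0<\varepsilon\le1/2$. Replacing $\psi$ by $(\varepsilon+\psi)/(1+C\varepsilon)$ does not increase the gain. Hence, for both training and generalization,

$$
\inf\mathcal L^\varepsilon\le\inf\mathcal L\le\inf\mathcal L^\varepsilon+C\varepsilon.\tag{5}
$$

A Lipschitz map from a subset of $\mathbb R^D$ to the simplex extends to $\mathbb R^D$ with its constant multiplied by at most $\sqrt C$. To obtain the extension, extend each coordinate by McShane's theorem and take the Euclidean projection onto the simplex.

A *predictor* is a measurable simplex-valued function $F(x,\sigma,\mu)$ defined for all $x\in\mathbb R^d$. Write $\mathcal J(F)=-\sum\int f\log F_\tau\,dx$, where the sum is over $\sigma,\mu,\tau$.

**Lemma 2.** Let $F_n$ be predictors, and let $g_n\to f$ in $L^1$ be probability densities. Along a subsequence, $F_n$ converges weak-$*$ in $L^\infty$ to a predictor $F$, and

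$$\liminf\Big(-\sum\int g_n\log F_{n,\tau}\Big)\ge\mathcal J(F).$$

If $F$ is invariant under translation by a subspace of dimension $d-r$, then $\mathcal J(F)\ge\mathcal L_\infty+\Delta_r^+$. If it is also independent of $\sigma$, then $\mathcal J(F)\ge\mathcal L_\infty+\Delta_r$.

*Proof.* The subsequence exists by weak-$*$ compactness. Convexity gives

$$
-\log F_{n,\tau}\ge-\log(\varepsilon+F_\tau)-\frac{F_{n,\tau}-F_\tau}{\varepsilon+F_\tau}.
$$

The right side is bounded. Integrate against $g_n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. For the last two claims, a predictor invariant under a subspace $U$ agrees almost everywhere with a function of $(Ax,\sigma,\mu)$, where $\ker A=U$. ∎

Whenever we use this lemma to bound a lower limit, we first pass to a subsequence that attains it.

## III. The cost of missing statistics

### A. Proof of Proposition 1(a)

Both quantities are nonincreasing in $r$. They vanish for $r\ge d$ because $x$ determines $T$. Let $r<d$, and write $z=\mu$ or $z=(\sigma,\mu)$ according to the quantity considered.

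The infimum at $r$ is attained. To see this, take a minimizing sequence of predictors $F_n$, invariant under subspaces $U_n$ of dimension $d-r$. Along a subsequence, $U_n\to U$ and $F_n\to F$ weak-$*$. Testing against continuous functions with compact support shows that $F$ is invariant under $U$. By Lemma 2, $F$ is a minimizer. Write $U=\ker A$.

Suppose the infimum at $r+1$ is the same. Then, for every $\xi\in\mathbb R^d$, the predictor $F$ is the conditional law of $\tau$ given $(z,Ax,\xi\cdot x)$. For each value of $z$ and $\tau$ this gives

$$
\int\rho(x)\,\mathbb P(z\mid x)\,\big(T_{\tau\mu}(x)-F_\tau(x,z)\big)\,e^{i\xi\cdot x}\,dx=0 .
$$

By uniqueness of Fourier transforms, $F_\tau=T_{\tau\mu}$ almost everywhere on $\Omega$. The continuous map $x\mapsto T(x)$ is then locally constant along $U\ne\{0\}$. This contradicts its injectivity. ∎

### B. Proof of Proposition 1(b)

We bound the differential entropy $h(x)$ from both sides.

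*Lower bound.* Put $Y_\mu=-\frac1C\sum_\tau\log(CT_{\tau\mu})$. Since $p_\tau=\sum_\mu T_{\tau\mu}p_\mu$, Jensen's inequality gives $\frac1C\sum_\tau\log(Cp_\tau)\ge-\max_\mu Y_\mu$. The Dirichlet integral gives

$$
\mathbb E\,e^{CY_\mu/2}=\frac{\Gamma(C)\,\pi^{C/2}}{C^{C/2}\,\Gamma(C/2)}\le\pi^{C/2}.
$$

Hence $\mathbb E\max_\mu Y_\mu\le\log\pi+\frac2C\log C<2$. Using (4) and $C\,((C-1)!)^C\le C^d$, we get

$$
h(x)\ge-d\log(e^2C^2).\tag{6}
$$

*Upper bound.* Fix $A\in\mathbb R^{r\times d}$ and put $k=(C-1)^2-r=d-r-(C-1)$. Choose a $k$-dimensional subspace $U$ on which $A$ and the linear forms $p_1,\dots,p_{C-1}$ vanish. Let $y$ be the orthogonal projection of $x$ onto $U^\perp$, and let $\eta=\mathbb E\|x-\mathbb E[x\mid y]\|_1$.

The vector $y$ determines $Ax$ and $p$. Given $y$, the states $\sigma,\mu$ are therefore independent of $x$. Pinsker's inequality yields

$$
H(\tau\mid\sigma,\mu,Ax)-\mathcal L_\infty\ \ge\ \mathbb E\,D_{\rm KL}\big(q\,\big\|\,\mathbb E[q\mid y]\big)\ \ge\ \eta^2/2.\tag{7}
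$$

Let $O$ be the unit $\ell_1$ ball in $\mathbb R^d$, and let $O'$ be its projection onto $U^\perp$. Since $x\in O$, we have $h(y)\le\log\mathrm{vol}(O')$. The residual $x-\mathbb E[x\mid y]$ lies in $U$. The function $e^{-k\|u\|_1/\eta}$ has integral $k!\,(\eta/k)^k\,\mathrm{vol}(O\cap U)$ over $U$, so Gibbs' inequality gives

$$h(x\mid y)\le\log\mathrm{vol}(O\cap U)+k\log(e\eta).$$

The Rogers–Shephard inequality [19] for a convex body states that $\mathrm{vol}(O')\,\mathrm{vol}(O\cap U)\le\binom dk\mathrm{vol}(O)$. Here the right side is at most $(4e/d)^d$. Thus

$$h(x)\le d\log(4e/d)+k\log(e\eta).$$

Combining this with (6) and $C^2\le2d$ gives $e\eta\ge(8e^3)^{-d/k}$. By (7), $\Delta_r^+\ge\frac1{2e^2}(8e^3)^{-2d/k}\ge e^{-13d/k}$. ∎

## IV. Generalization at bounded gain

### A. Count changes that the decoder cannot resolve

For $\Phi\in\mathbb R^{D\times d}$, define

$$B(t,\varepsilon)=\{v\in\mathbb Z^d:\ \|v\|\le t,\ \|\Phi v\|\le\varepsilon\}.$$

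**Lemma 3.** Suppose $B(t,\varepsilon)$ spans a subspace $L$ of dimension $d-j$. Then $|B(t,\varepsilon)|\le(2t+1)^{d-j}$. The subspace $U=L\cap\ker\Phi$ has dimension at least $d-j-D$. For each $u\in U$ there is $v\in\mathbb Z^d$ with

$$\|v-u\|\le dt,\qquad\|\Phi v\|\le d\varepsilon .$$

*Proof.* Some $d-j$ coordinates determine a point of $L$, which gives the count. The dimension bound is rank–nullity. For the last claim, expand $u$ in a basis of $L$ chosen from $B(t,\varepsilon)$, and round the coefficients to integers. ∎

### B. Lower bounds in Theorem 1

Take any sequence of heads with gain at most $G\ge1$, and put $\Phi=G\Lambda/N$. Let $F_N(x,\sigma,\mu)$ be the prediction obtained from (3) with $m=\lfloor Nx\rfloor$, $s_0=\sigma$ and $s_N=\mu$. Then $\mathcal L_{\rm gen}=-\sum\int f_N\log F_{N,\tau}$. For every $v\in\mathbb Z^d$,

$$
\|F_N(x+v/N,\sigma,\mu)-F_N(x,\sigma,\mu)\|\le\|\Phi v\|.\tag{8}
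$$

Let $D+j<d$. Suppose that, for some $\varepsilon_N\to0$, the set $B(\varepsilon_NN,\varepsilon_N)$ spans at least $d-j$ dimensions. Choose a subspace $U_N$ of dimension $d-j-D$ inside the subspace given by Lemma 3. Along a subsequence, $U_N\to U$ and $F_N\to F$ weak-$*$.

Given $u\in U$, choose $u_N\in U_N$ tending to $u$, and round $Nu_N$ by Lemma 3. This gives integer vectors with $v_N/N\to u$ and $\Phi v_N\to0$. Testing (8) against continuous functions with compact support shows that $F(\cdot+u)=F$. Lemma 2 then gives

$$
\liminf\mathcal L_{\rm gen}\ge\mathcal L_\infty+\Delta^+_{D+j}.\tag{9}
$$

It remains to verify the supposition in each regime.

If $G\ll N$, take $\varepsilon_N=4G/N$. All unit vectors then lie in $B(\varepsilon_NN,\varepsilon_N)$, so we may take $j=0$. By (3), changing $\sigma$ changes $F_N$ by $O(G/N)$. Hence $F$ is independent of $\sigma$, and (9) holds with $\Delta_D$ on the right.

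If $G^D\ll N^{j+1}$, consider the at least $(\varepsilon N)^d$ integer points of $[0,\varepsilon N]^d$. On them, $\lfloor\Phi v/\varepsilon\rfloor$ takes at most $(8dG+2)^D$ values. Taking differences within the largest class gives

$$
|B(\varepsilon N,\varepsilon)|\ge\frac{(\varepsilon N)^d}{(8dG+2)^D}.
$$

If $\varepsilon=\varepsilon_N\to0$ slowly enough, this exceeds $(2N+1)^{d-j-1}$. By Lemma 3 the span has dimension at least $d-j$, so (9) holds.

When $D+j\ge d$, the required bounds say only that the excess loss is nonnegative.

### C. An encoder with exact and approximate parts

**Lemma 4.** Let $j=0$ or $j\ge D$, and fix $A_1\in\mathbb Z^{j\times d}$ and $A_2\in\mathbb R^{D\times d}$. For each $N$ there is an encoder with $\|\lambda\|\le1$ such that any two sequences with the same last state satisfy

$$
\|\varphi-\varphi'\|\gtrsim N^{-j/D}\times
\begin{cases}
1&\text{if } j>0\text{ and }(A_1m,s_0)\ne(A_1m',s_0'),\\
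\|A_2(m-m')\|/N&\text{otherwise.}
\end{cases}
$$

*Proof.* For $j=0$, take $\varphi=cA_2m/N$ with a small constant $c$. Otherwise put

$$z=CA_1m+(s_0-s_N)e_1\in\mathbb Z^j.$$

Given $s_N$, this vector determines $s_0$ by reduction modulo $C$, and then determines $A_1m$. It satisfies $\|z\|\le bN$ for a constant $b$.

We need $\Theta\in[-1,1]^{D\times j}$ and $\eta\gtrsim N^{1-j/D}$, with $\eta\le1$, such that $\|\Theta v\|\ge\eta$ for all integer $v$ with $0<\|v\|\le2bN$. For $j=D$, take the identity and $\eta=1$. For $j>D$, choose independent uniform entries. Then $\mathbb P(\|\Theta v\|<\eta)\le(\eta/\|v\|)^D$. The sum over $v$ is $O(\eta^DN^{j-D})$, which is below one when $\eta$ is a small constant multiple of $N^{1-j/D}$.

Choose a constant $c'>0$ so that $\|c'A_2m/N\|\le1/4$ for all counts, and set

$$
\varphi=\frac cN\Big(\Theta z+\eta\,\frac{c'A_2m}{N}\Big).
$$

This has the form (1), because $s_0-s_N=\sum_i(s_{i-1}-s_i)$. A small constant $c$ ensures $\|\lambda\|\le1$. If $z\ne z'$, then $\|\varphi-\varphi'\|\ge c\eta/(2N)$. If $z=z'$, the distance equals $(cc'\eta/N)\,\|A_2(m-m')\|/N$. ∎

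### D. Upper bounds in Theorem 1

Let $j=0$ or $j\ge D$, and assume $G\gg N^{j/D}$. Choose $A\in\mathbb R^{(D+j)\times d}$ and a predictor $g(Ax,\sigma,\mu)$ whose excess loss is within $\varepsilon$ of $\Delta^+_{D+j}$. For $j=0$, use $\Delta_D$ instead and take $g$ independent of $\sigma$.

Lipschitz functions are dense in $L^1$ of the law of $(Ax,\sigma,\mu)$, and the smoothed loss is continuous in $L^1$. At a cost of $\varepsilon$ in that loss, we may therefore take $g$ Lipschitz and then $A$ rational. After rescaling the argument of $g$, the matrix $A$ is integral.

Split $A$ into its first $j$ rows and its last $D$ rows, and apply Lemma 4. On the attainable task vectors, $g(Am/N,s_0,s_N)$ is a well-defined function of $(s_N,\varphi)$ with Lipschitz constant $O(N^{j/D})$. Its extension has gain at most $G$ for large $N$. By Lemma 1(a), its smoothed loss converges to that of $g$. Using (5) and letting $\varepsilon\to0$ completes parts (a) and (b).

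For the upper bound in (c), take $j=\max(D,d-D)$. For the lower bound, use the case $G\ll N$ if $d\le2D$, and use (9) with $j=d-D-1$ otherwise. The resulting bounds are positive by Proposition 1(a). ∎

## V. Memorization

### A. Recognition below the threshold

Since $K^*(G/c)\ge c^{-D}K^*(G)$ for $c\ge1$, we can choose $1\ll G'\ll G$ with $K\ll K^*(G')$. Let $j$ be the smallest maximizer in (2) at gain $G'$.

We first check that $N^{j/D}\le G'$ and $D+j<d$ for large $N$. This is clear if $j=0$. Otherwise, let $j'$ be the preceding allowed index. The second argument of the minimum decreases with the index, so strict improvement from $j'$ to $j$ requires

$$G'^DN^{-j/2}>N^{(D+j')/2}\ge N^{j/2}.$$

Thus $G'>N^{j/D}\ge N$. The assumption $G'\ll G^*$ then forces $j<d-D$.

Put $\delta=\max(N^{-1/2},N^{j/D}/G')\le1$, so that $K^*(G')=N^{j/2}\delta^{-D}$. Use Lemma 4 with $A_1$ selecting the first $j$ coordinates and $A_2$ the next $D$.

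Fix $a\ge1$. Call training chain $k$ *isolated* if $x_k\in\Omega_a$ and no other training chain in $\Omega_a$ satisfies both

$$\|A_1(x_k-x_{k'})\|\le2a/\sqrt N\qquad\text{and}\qquad\|A_2(x_k-x_{k'})\|\le3a\delta .$$

The density $\rho$ is bounded on $\Omega_a$. Hence a given chain lies in $\Omega_a$ without being isolated with probability $O(KN^{-j/2}\delta^D)=o(1)$.

Take sequences from two distinct isolated chains, both satisfying $\mathcal A_a$ and ending in the same state. Either $A_1m\ne A_1m'$, or $\|A_2(m-m')\|/N\ge\delta$. Their task vectors are therefore at distance $\gtrsim N^{-j/D}\delta\ge1/G'$.

On the task vectors of all such sequences, let the decoder output the correct column of the generating chain. This map extends with gain $O(G')$, which is at most $G$ for large $N$.

Let $\bar h$ be the mean entropy rate of the training chains. Every head has $\mathcal L_{\rm train}\ge\bar h$. Our head and (5) give

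$$
\mathbb E\big[\inf\mathcal L_{\rm train}-\bar h\big]\le C\varepsilon+\log(1/\varepsilon)\,\big(\mathbb P(\mathcal A_a^c)+o(1)\big).
$$

Let $N\to\infty$, then $a\to\infty$, then $\varepsilon\to0$. Since $\bar h\to\mathcal L_\infty$ in probability, Theorem 2(a) follows. ∎

### B. Counting resolvable cells

The next lemma compares the number of cells available to all chains with the number over which a single chain fluctuates.

**Lemma 5.** Let $G\ge1$, fix $a\ge1$, and let the entries of $\Phi$ be $O(G/N)$. Let $\mathcal N$ be the number of values of $\lfloor\Phi m\rfloor$ for $m\in\{0,\dots,N\}^d$. Then

$$
Q(\Phi):=\mathcal N\,\big|B(2a\sqrt N,1)\big|\,N^{-d/2}\lesssim K^*.
$$

*Proof.* Put $t=2a\sqrt N$ and $B=B(t,1)$, and let $B$ span $d-j$ dimensions. We have $\mathcal N\lesssim G^D$, so the count in Lemma 3 gives

$$Q\lesssim G^DN^{-j/2}.\tag{10}$$

The subspace $U$ of Lemma 3 has dimension $k\ge d-j-D$. It contains $\gtrsim N^{k/2}$ points of norm at most $N$ whose mutual distances exceed $2(d+1)t$. Round each of them to an integer vector $v$ by that lemma. The sets $v+B$ are disjoint, and for large $N$ they lie in $B'=B(2N,d+1)$. Hence $|B'|\gtrsim N^{k/2}|B|$.

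Now choose one point $m$ for each of the $\mathcal N$ values of $\lfloor\Phi m\rfloor$. The sets $m+B'$ lie in $[-3N,3N]^d$. A point $w$ belongs to at most $(2d+3)^D$ of them, because membership implies $\|\Phi m-\Phi w\|\le d+1$. Thus $\mathcal N|B'|\lesssim N^d$, and

$$Q\lesssim N^{(d-k)/2}\le N^{(D+j)/2}.\tag{11}$$

Equations (10) and (11) prove the lemma if $j=0$ or $j\ge D$.

Suppose $0<j<D$. Some unit vector is missing from $B$, so the largest absolute entry of $\Phi$ exceeds one. Let $n\lesssim G/N$ be its ceiling. For the matrix $\Phi/n$, all unit vectors lie in the corresponding set $B$. Equation (11) therefore gives $Q(\Phi/n)\lesssim N^{D/2}$.

Passing from $\Phi$ to $\Phi/n$ enlarges $B$ and reduces $\mathcal N$ by a factor of at most $n^D$. Hence

$$Q(\Phi)\lesssim n^DN^{D/2}\lesssim G^DN^{-D/2}.$$

Equation (11) also gives $Q(\Phi)\lesssim N^D$. Together these bound $Q$ by a constant times the term of (2) with index $D$. ∎

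### C. No advantage above the threshold

Fix $\varepsilon$ and put $g=\lceil G/\varepsilon^2\rceil$. Round the encoder entries to multiples of $1/g$. There are $(2g+1)^{DC^2}$ rounded encoders. For each of them, set $\Phi=g\Lambda/N$ and

$$o=(\lfloor\Phi m\rfloor,s_0,s_N,s_{N+1}).$$

By (3), $o$ determines the original task vector to within $2/g$. It therefore determines the smoothed loss to within $2\varepsilon$. Let $P_T$ be the law of $o$ given $T$, and put

$$
Z=\sum_o\Big|\frac1K\sum_{k=1}^KP_{T^{(k)}}(o)-\mathbb E\,P_T(o)\Big| .
$$

Every head of gain at most $G$ then satisfies

$$
|\mathcal L^\varepsilon_{\rm train}-\mathcal L^\varepsilon_{\rm gen}|\le4\varepsilon+\log(1/\varepsilon)\max Z,\tag{12}
$$

where the maximum is over rounded encoders.

Fix one rounded encoder, and put $\tilde P_T(o)=\mathbb P(o,\mathcal A_a\mid T)$. For a given $T$, two count vectors in the same cell that both satisfy $\mathcal A_a$ differ by an element of $B(2a\sqrt N,1)$. Lemma 1(b) therefore gives

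$$\sum_o\tilde P_T(o)^2\le\max_o\tilde P_T(o)\lesssim|B(2a\sqrt N,1)|\,N^{-d/2}.$$

There are at most $C^3\mathcal N$ values of $o$. By independence of the chains, Cauchy–Schwarz and Lemma 5,

$$
\mathbb EZ\le2\,\mathbb P(\mathcal A_a^c)+\sum_o\sqrt{\frac{\mathbb E[\tilde P_T(o)^2]}{K}}\le2\,\mathbb P(\mathcal A_a^c)+O\big(\sqrt{K^*/K}\big).
$$

Letting $N\to\infty$ and then $a\to\infty$ shows that $\mathbb EZ\to0$, uniformly over rounded encoders.

Replacing one chain changes $Z$ by at most $2/K$. McDiarmid's inequality [20] gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-Kt^2/2}$. Since $1\ll G\ll N^d$, we have

$$K\gg K^*\ge\min(G,\sqrt N)\gg\log g.$$

A union bound shows that $\max Z\to0$ in probability. Equations (5) and (12), with $\varepsilon\to0$, prove Theorem 2(b). ∎

## VI. Decoders with unrestricted weights

### A. Lower bound on the number of regions

When $s_0=s_N$, the boundary term in (3) vanishes. For $v\in\mathbb R^d$, let $\hat T(v)$ be the matrix with columns $\psi(\mu,\Lambda v/N+\lambda_0)$. The $R$ decoder regions pull back to convex regions in $v$, each invariant under $\ker\Lambda$. On each region, $\log\hat T_{\tau\mu}$ is concave, since it is a log-softmax of affine functions.

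Fix a closed cube $X_0$ and $\delta>0$ with $X_1=X_0+[-\delta,\delta]^d\subset\Omega$. By compactness and injectivity, there is $\varepsilon>0$ such that

$$
\|T(x)-T(x')\|>3C\varepsilon\qquad\text{for }x,x'\in X_1\text{ with }\|x-x'\|=\delta.\tag{13}
$$

Matrix norms here are entrywise. Partition $X_0$ into $J$ boxes on each of which $T$ varies by at most $\varepsilon$. Call an integer point $v\in NX_1$ *good* if $\|\hat T(v)-T(v/N)\|\le\varepsilon$, and *bad* otherwise. We show that a constant fraction of these points are bad.

Sort the good points of $NX_0$ into classes by region, box, and residue modulo $t=2(D+1)$. Consider a class $S$ with more than $(N+1)^D$ points. An affine subspace of dimension $D$ contains at most $(N+1)^D$ points of $\{0,\dots,N\}^d$. So $S$ contains affinely independent points $a_0,\dots,a_{D+1}$.

Since $\Lambda$ has $D$ rows, there is a vector $u=\sum_{i=1}^{D+1}u_i(a_i-a_0)$ with $\Lambda u=0$ and $\|u\|=2\delta N$. Put

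$$
w=a_0+\sum_{i=1}^{D+1}\big\lceil(D+1)u_i\big\rceil\,\frac{a_i-a_0}{D+1}.
$$

Each $(a_i-a_0)/(D+1)$ is an even integer vector, so $w$ is congruent modulo 2 to every point of $S$. Moreover,

$$w-u=a_0+\sum_i\theta_i(a_i-a_0),\qquad0\le\theta_i<\frac1{D+1},$$

so $w-u\in\mathrm{conv}\,S$.

For each $a\in S$, the midpoint $v=(w+a)/2$ is therefore an integer point of the form $v'+u/2$ with $v'\in\mathrm{conv}\,S$. It lies in $NX_1$ and in the same region as $S$. Log-concavity gives, entrywise,

$$\hat T(v)=\hat T(v')\ge\min_{S}\hat T\ge T(v'/N)-2\varepsilon.$$

Columns sum to one, so $\|\hat T(v)-T(v'/N)\|\le2C\varepsilon$. By (13), $v$ is bad.

Each large class $S$ thus produces $|S|$ distinct bad points in its own region. A region contains at most $Jt^d$ classes. If $n_{\rm bad}$ is the total number of bad points, it follows that

$$
|NX_0\cap\mathbb Z^d|\le n_{\rm bad}+Jt^d\big(R(N+1)^D+n_{\rm bad}\big).
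$$

For $R\le cN^{d-D}$ with $c$ small, this forces $n_{\rm bad}\gtrsim N^d$.

At a bad point $v$, some column $\mu$ has error greater than $\varepsilon$. By Lemma 1(a), the event $\{m=v,\ s_0=s_N=\mu\}$ has probability $\gtrsim N^{-d}$. Given that event, the law of $s_{N+1}$ is $T_{\cdot\mu}(v/N)+o(1)$, uniformly in $v$. Since $H(s_{N+1}\mid m,s_0,s_N)\ge\mathcal L_\infty$, Pinsker's inequality gives

$$\mathcal L_{\rm gen}-\mathcal L_\infty\gtrsim n_{\rm bad}N^{-d}\varepsilon^2\gtrsim1.$$

### B. A matching decoder

Let $j=d-D$, and define the encoder by

$$
N\varphi_1=\sum_{i=0}^{j}(N+1)^im_{i+1},\qquad N\varphi_l=m_{j+l}\quad(2\le l\le D).
$$

The possible values of $\varphi_1$ lie in $(N+1)^j$ disjoint closed intervals. On each interval, $(m_1,\dots,m_{j+1})$ is affine in $\varphi_1$. Linear interpolation between the intervals gives a map that recovers $m/N$ from $\varphi$, is affine on $O(N^j)$ slabs, and is computed by one ReLU layer.

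By smoothing and universal approximation on $[0,1]^d$, some fixed ReLU network with inputs $(x,\mu)$ has $\mathcal J\le\mathcal L_\infty+\varepsilon/2$. Its logits are bounded on that cube. Composing the two networks gives $O_\varepsilon(N^j)$ regions, and Lemma 1(a) bounds the loss by $\mathcal L_\infty+\varepsilon$ for large $N$. This completes Theorem 3(a). ∎

### C. Line variation, width and depth

Define $F_N$ as in Supplementary Section IV B. Define $\tilde F_N$ in the same way, with $Nx$ in place of $\lfloor Nx\rfloor$. Each component of $\tilde F_N$ has variation at most $V$ along every line in $\mathbb R^d$.

A function $g$ of one variable with variation at most $V$ satisfies $\int|g(t)-g(\lfloor Nt\rfloor/N)|\,dt\le V/N$. Rounding one coordinate at a time shows that $F_N-\tilde F_N$ has $L^1$ norm $O(V/N)\to0$ on every bounded cube. The two sequences therefore have the same weak-$*$ limits.

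Each $\tilde F_N$ is invariant under a $(d-D)$-dimensional subspace of $\ker\Lambda$. Along a subsequence these subspaces converge, and the limit predictor is invariant under their limit. Lemma 2 gives the bound in Theorem 3(b).

For MLPs of fixed size we use two results. The real field with $\exp$ and $\mathrm{erf}$ is o-minimal [21]. In an o-minimal structure, every definable family of functions $\mathbb R\to\mathbb R$ has a uniformly bounded number of monotone pieces [22]. The outputs of a fixed GELU or ReLU architecture along lines form such a family, with the weights and the line as parameters. They take values in $[0,1]$, so $V$ is bounded independently of the weights. This completes Theorem 3(b).

For Theorem 3(c), we use the usual layerwise count of regions [23]. Along a line, a ReLU MLP has at most $(W+1)^\ell$ affine pieces. On each piece, an output probability is log-concave and hence has variation at most 2. Thus $V\le2(W+1)^\ell$.

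Over all $C$ current states, each layer cuts each existing region by at most $CW$ hyperplanes, into at most $(CW+1)^D$ convex parts. Thus $R\le(CW+1)^{D\ell}$.

If $d\le2D$, the hypothesis of (c) gives $V\ll N$, and part (b) applies. If $d>2D$, it gives $R\ll N^{d-D}$, and part (a) applies. ∎
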